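# Bounds on the number of quartet profiles necessary for closure methods on binary level-$k$ phylogenetic networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quartet profile of four taxa in a phylogenetic network is the set of quartet trees that the network displays on them. Closure methods estimate a few profiles from data and deduce the rest by inference rules. Frohn, Holtgrefe, van Iersel, Jones and Kelk introduced such a method for binary semi-directed level-1 networks on $n$ taxa. It starts from at most $2n-7$ profiles and uses dyadic (two-premise) rules. We show that $2n-7$ is optimal in the worst case for dyadic rules, and that dyadic rules can require quadratically many profiles already for outer-labeled planar level-2 networks. For binary level-$k$ networks with $2\le k\le n$, and rules valid for all networks, the worst-case number of starting profiles is $\Theta(k^2n^2)$ when two or three premises are allowed, and $\Theta(k^3n)$ when five or more are allowed. With four premises it is still $\Theta(k^2n^2)$, provided the rules hold for arbitrary sets of binary trees. Finally, for a single cycle with equal edge lengths under the CFN model, recognizing any nontrivial profile from its own four sequences takes a number of sites exponential in the cycle length.

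## 1 Introduction

Phylogenetic networks describe evolutionary histories in which lineages can merge as well as split. Their complexity is often measured by the *level*, the largest number of reticulations in a 2-edge-connected component. A common way to study a network is through its *quartet profiles*, the sets of quartet trees that it displays on four taxa at a time. These determine most of a level-1 network [2, 8], as well as a canonical form of an outer-labeled planar, galled level-2 network [11].

There are $\binom n4$ profiles, and some are much harder to estimate than others. It is therefore useful to know how few of them imply the rest. For trees, this is well understood. Quartet inference rules go back to [4, 1], and the *order* of a rule is its number of premises. At least $n-3$ quartets are needed to determine a binary tree [13]. Rules of order two, called *dyadic*, recover all quartets from $n-3$ well-chosen ones, which underlies the dyadic closure method of Erdős, Steel, Székely and Warnow [5]. So, although irreducible rules of arbitrarily high order exist [3], they do not reduce the number of quartets needed.

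Recently, Frohn et al. [7] carried this approach over to semi-directed level-1 networks. They gave four dyadic rules and a set of at most $2n-7$ representative profiles, and stated a sequence length bound that is exponential in the maximum cycle length. They left closure properties beyond level 1 open, pointing to non-planarity and to profiles with three quartets as obstacles. Related rules exist for undirected level-1 networks [12] and for partial splits [10]. In the different setting of oracle queries, $\Omega(n\log n+kn)$ quarnet-splits are needed to find the tree-of-blobs of a level-$k$ network [8].

In this article we determine, up to constant factors, how many profiles a closure method needs at each level; see Table 1.

| maximum order of the rules | level 1 | level $k$, $2\le k\le n$ |
|---|---|---|
| 2 | exactly $2n-7$ | $\Theta(k^2n^2)$ |
| 3 | $\Theta(n)$ | $\Theta(k^2n^2)$ |
| 4 (treewise valid rules only) | $\Theta(n)$ | $\Theta(k^2n^2)$ |
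| 5 or more, or unbounded | $\Theta(n)$ | $\Theta(k^3n)$ |

**Table 1.** The size of a smallest set of profiles from which valid rules generate all profiles, in the worst case over binary networks on $n\ge4$ leaves (Theorems 3.6, 4.3, 4.6 and 4.8). The implied constants are absolute. See Section 2 for definitions.

Our main result is that linear-size dyadic closure stops at level 1, whichever valid rules are added. It fails even for an outer-labeled planar level-2 network in which no profile has three quartets (Theorem 4.4). Rules of order three do not restore a linear bound, but one rule of order five does so for every fixed level. Beyond that, further rules save at most a constant factor.

All rules of [7] and all our rules are *treewise valid*, meaning that they hold for arbitrary sets of binary trees. Among such rules, order five is the exact threshold. We do not settle order four for rules that hold only for networks.

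The paper is organized as follows. Section 2 contains definitions. Section 3 introduces the rules and proves the upper bounds, and Section 4 proves the lower bounds. Section 5 shows that a long cycle makes some profile of every generating set exponentially hard to estimate from its four sequences. Section 6 discusses open questions.

## 2 Preliminaries

### 2.1 Phylogenetic networks

We follow the conventions of [7]. A *rooted network* on $X$ is a directed acyclic multigraph whose leaves are labeled bijectively by $X$ and whose root has out-degree two. Every other vertex is a *tree vertex* (in-degree one, out-degree two) or a *reticulation* (in-degree two, out-degree one). Only the root lies on all root-to-leaf paths. A *(semi-directed) network* is obtained from a rooted network by undirecting the edges that do not enter a reticulation and suppressing the root.

A *blob* is a maximal connected subgraph without cut-edges. Its *parts* are the leaf sets lying beyond its incident cut-edges. A network is *level-$k$* if each blob has at most $k$ reticulations. It is *outer-labeled planar* if it has a planar drawing with all leaves on the outer face, as every level-1 network does. A *sunlet* is a cycle with one reticulation and a leaf adjacent to each cycle vertex.

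A *switching* is a spanning tree obtained by deleting one incoming edge at each reticulation. Removing its unlabeled leaves repeatedly and suppressing degree-2 vertices gives a *displayed tree*. The quartet $ab|cd$ is *displayed* if the $a$–$b$ path and the $c$–$d$ path are disjoint in some switching.

**Definition 2.1 (Quartet profile).** The *profile* of a network $N$ on four leaves is the set of quartets that $N$ displays on them. The set of all profiles of $N$ is $\mathcal Q(N)$. A profile is *trivial*, *circular* or *full* if it has one, two or three quartets, respectively. We write $ab|cd$ for the trivial profile $\{ab|cd\}$, and $(a\,b\,c\,d)$ for $\{ab|cd,\ ad|bc\}$.

The profiles of a nonempty set of binary trees on a common leaf set are defined in the same way.

We use the following elementary facts. If a cut-edge separates $a,b$ from $c,d$, their profile is $ab|cd$. If four leaves lie in different parts of a cycle of a level-1 network, their profile is circular, in the order of the cycle, when one of them lies in the part below the reticulation. Otherwise it is trivial. In a binary tree or a switching, deleting the median of three leaves $a,b,c$ leaves three *branches*, and $ad|bc$ holds exactly when $d$ is in the branch of $a$.

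### 2.2 Inference rules and generating sets

An *inference rule* of *order* $t$ has the form $q_1+\dots+q_t\mapsto q$, where the premises $q_i$ and the conclusion $q$ are profiles. A rule with several conclusions is treated as several rules.

A rule is *valid for a class* of networks if every network in the class that has the premises as profiles also has the conclusion as a profile. It is *valid* if this holds for all networks, and *treewise valid* if it holds for all nonempty sets of binary trees on a common leaf set. Treewise valid rules are valid.

**Definition 2.2 (Generating set).** A set $\mathcal Q\subseteq\mathcal Q(N)$ is a *generating set* of $N$ under a collection of rules if all of $\mathcal Q(N)$ can be derived from $\mathcal Q$ by repeatedly applying these rules.

## 3 Inference rules and closure for networks of any level

In this section we introduce three rules and use them to construct small generating sets, first for one blob and then for a whole network.

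### 3.1 Inference rules

Different letters in a rule denote different leaves. Let $q$ be a profile on $\{a,b,c,d\}$, and let $q[a\to a']$ be $q$ with $a$ renamed $a'$. Our dyadic rules are

$$aa'|bc+q\ \mapsto\ q[a\to a'],\tag{S}$$

$$aa'|bc+q\ \mapsto\ aa'|bd\qquad\text{if } ad|bc\notin q.\tag{C}$$

Rules R1 and R3 of [7] are instances of (C). Their rule R4 is an instance of (S), and so is the classical rule

$$ab|cd+ab|ce\ \mapsto\ ab|de.\tag{R2}$$

Our third rule interpolates between two profiles. It involves six leaves $a,b^-,b,b^+,c,d$. For $x\in\{b^-,b,b^+\}$, we encode a profile on $\{a,x,c,d\}$ by the set $\pi(x)\subseteq\{a,c,d\}$ of leaves that are paired with $x$ in its quartets.

**Rule (I).** The five premises are:

- profiles on $\{a,b^-,c,d\}$ and $\{a,b^+,c,d\}$ with $\pi(b^-)=\pi(b^+)=\pi$, where $d\in\pi$ or $\pi=\{a\}$;
- profiles on $\{a,b^-,b,c\}$, $\{a,b^-,b,d\}$ and $\{a,b,b^+,c\}$ that omit $b^-c|ab$, $b^-d|ab$ and $bc|ab^+$, respectively.

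The conclusion is the profile on $\{a,b,c,d\}$ with $\pi(b)=\pi$.

**Lemma 3.1.** *Rules (S), (C) and (I) are treewise valid.*

*Proof.* In a tree displaying $aa'|bc$, the triples $a,b,c$ and $a',b,c$ have the same median, and $a,a'$ lie in the same branch. This proves (S). If the tree does not display $ad|bc$, then $d$ is outside this branch, which proves (C).

For (I), consider a tree that displays none of the three omitted quartets. We claim that in this tree

$$b^-c|ad\Rightarrow bc|ad\Rightarrow b^+c|ad,\qquad ab^+|cd\Rightarrow ab|cd\Rightarrow ab^-|cd,\qquad b^-d|ac\Rightarrow bd|ac.$$

For each implication, take an edge separating the two pairs of the hypothesis. If the new leaf is on the same side as the leaf it replaces, the implication holds. Otherwise the tree displays, respectively, $b^-c|ab$, $bc|ab^+$, $bc|ab^+$, $b^-c|ab$ or $b^-d|ab$, a contradiction.

Hence $\pi(b)\cap\{a,c\}=\pi\cap\{a,c\}$, and $d\in\pi$ implies $d\in\pi(b)$. This settles the case $d\in\pi$. If $\pi=\{a\}$, every tree displays $ab^+|cd$ and therefore $ab|cd$. ∎

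In particular, rule R4, proved in [7] for level-1 networks, is valid at every level.

Let $U$ be a set of leaves of $N$ and let $y\notin U$. We say that $W\subseteq U$ *anchors $y$ in $U$* if for every $u\in U\setminus W$ there are distinct $w,w'\in W$ such that $yu|ww'$ is not displayed. The profile on $\{y,u,w,w'\}$ is then a *witness* for $u$.

**Lemma 3.2.** *Suppose that $W$ anchors $y$ in $U$, and let $y'\notin U\cup\{y\}$. From one witness for each $u\in U\setminus W$ and the profiles $yy'|ww'$ for all distinct $w,w'\in W$, rules (S) and (C) derive $yy'|uu'$ for all distinct $u,u'\in U$.*

*Proof.* Write $u\sim u'$ if $u=u'$ or $yy'|uu'$ is derivable. By (R2) this is an equivalence relation, and $W$ lies in one class. Rule (C), applied to $yy'|ww'$ and the witness for $u$, gives $u\sim w$. ∎

### 3.2 Generating the quartet profiles of a blob

Let $N$ be level-$k$ with $k\ge1$, and let $B$ be a blob with $n_B\ge3$ parts. Let $X_B$ contain exactly one leaf from each part. The next lemma uses the standard decomposition of a blob into the sides of its generator (see [9]).

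**Lemma 3.3.** *There is a linear order $\prec$ on $X_B$, and a partition of $X_B$ into at most $5k$ intervals, called chains, with the following properties.*

1. *If $a\prec b\prec c$ and $b,c$ are in one chain, then no quartet $bx|ac$ with $x\in X_B$ is displayed.*
2. *If $b,b'$ are consecutive in a chain and $x,y,z\in X_B\setminus\{b,b'\}$, then the profiles on $\{b,x,y,z\}$ and $\{b',x,y,z\}$ agree after renaming $b$ as $b'$.*

*Proof.* If $B$ is a single vertex, take three singleton chains. Otherwise, view $B$ in a rooted network from which $N$ is obtained, and count degrees inside $B$. Cut-edges point away from the root and never enter a reticulation. So $B$ has a unique source, of out-degree two, and $\kappa\le k$ reticulations, each of in-degree two. It also has some number $t$ of vertices of in-degree one and out-degree two. All remaining vertices have in-degree and out-degree one, and we call them *ordinary*.

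Comparing total in-degree and out-degree gives $t+2\le2\kappa$. Each maximal directed path of ordinary vertices is followed by its own edge into a non-ordinary vertex. Hence there are at most $2\kappa+t\le4k-2$ such paths.

For $x\in X_B$, let $v_x$ be the vertex of $B$ on the cut-edge leading to $x$. The leaves belonging to one maximal ordinary path form a chain. The other leaves belong to the source or to reticulations, and form at most $k+1$ singleton chains. Contract each maximal ordinary path, take a topological order, and expand the paths again. Let $\prec$ be the resulting order of the vertices $v_x$.

For (1), note that all three edges at $v_b$ are present in every switching. Its cut-edge leads to $b$ and to no other leaf of $X_B$. Its other outgoing edge leads to $c$, since no edge between ordinary vertices is deleted. Its incoming edge leads to $a$, since $a$ is not a descendant of $v_b$. Thus $v_b$ is the median of $a,b,c$, and $b$ is the only leaf of $X_B$ in its branch.

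For (2), the $b$–$b'$ path of any switching meets $B$ only in the edge $v_bv_{b'}$. From a vertex of this path, at most two directions lead to $X_B\setminus\{b,b'\}$. So the path avoids the median of $x,y,z$, and $b,b'$ lie in the same branch. ∎

**Definition 3.4.** Let $E\subseteq X_B$ consist of the first element and the last three elements of each chain (all elements, if it has at most four). Let $\mathcal R_2(B)$ be the set of profiles on 4-subsets of $X_B$ with at least two elements in $E$. Let $\mathcal R_5(B)\subseteq\mathcal R_2(B)$ consist of the profiles whose leaf set has at least three elements in $E$, or is made up of two elements of $E$ and two $\prec$-consecutive elements.

Since $|E|\le20k$, we have $|\mathcal R_2(B)|=O(k^2n_B^2)$ and $|\mathcal R_5(B)|=O(k^3n_B)$.

**Lemma 3.5.** *All profiles of $N$ on $X_B$ can be derived from $\mathcal R_2(B)$ by (S) and (C), and from $\mathcal R_5(B)$ by (S), (C) and (I).*

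*Proof.* We first prove two claims.

**Claim 1:** *If $a,b\prec c\prec d$ and $c,d$ are in one chain, then (S) and (C) derive $ab|cd$ from $\mathcal R_5(B)$.*

By Lemma 3.3(1), this is indeed the profile on these leaves. Let $z$ be the last element of the chain of $c$. By (R2) it suffices to treat $d=z$, and we use induction on $c$ along the chain.

Put $U=\{u:u\prec c\}$, let $p$ be its last element, and let $W=(E\cap U)\cup\{p\}$. For distinct $w,w'\in W$, the profile $ww'|cz$ is in $\mathcal R_5(B)$.

For $u\in U\setminus W$, let $w,w'$ be the first and last elements of $U$ in the chain of $u$. Then $w,w'\in W$ and $w\prec u\prec w'$, so $zu|ww'$ is not displayed. If $u$ and $c$ are in different chains, then $w,w',z\in E$, and this witness is in $\mathcal R_5(B)$. Otherwise the witness is $wu|pz$, which is derivable by induction. Lemma 3.2 with $(y,y')=(z,c)$ proves the claim.

**Claim 2:** *Let $a\prec b\prec c\prec d$. There are $c^*,d^*$ with $b\prec c^*\prec d^*$, each among the last two elements of its chain, such that the profile on $\{a,b,c,d\}$ follows by (S) and Claim 1 from the profile on $\{a,b,c^*,d^*\}$.*

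Let $d^*$ be the last element of the chain of $d$. Let $c^*$ be the last element other than $d^*$ of the chain of $c$. Replace $c^*$ by $c$ using $ab|cc^*$, and then $d^*$ by $d$ using $ab|dd^*$, skipping a step if its two leaves coincide. This proves the claim.

Since $c^*,d^*\in E$, the statement about $\mathcal R_2(B)$ follows.

Now start from $\mathcal R_5(B)$. Claim 2 gives the following.

> $(*)$ A profile is derivable if its second leaf in the order $\prec$ is in $E$, or if its first two leaves are consecutive.

By Claim 2 and $(*)$, it remains to treat $a\prec b\prec c\prec d$ where $b\notin E$, the leaves $a,b$ are not consecutive, and $c,d$ are among the last two elements of their chains. In the chain of $b$, let $b^-$ be the first element that comes after $a$, and let $b^+$ be the third-last element. Then

$$a\prec b^-\prec b\prec b^+\prec c\prec d.$$

Moreover $b^+\in E$, and $b^-$ is in $E$ or is the successor of $a$. So $(*)$ provides the profiles on $\{a,b^-,c,d\}$ and $\{a,b^+,c,d\}$, and those on $\{a,b^-,b,x\}$ for $x\in\{c,d\}$. It also provides the profiles on $\{p,b,b^+,x\}$, where $p$ is the predecessor of $b$. Claim 1 gives $ap|bb^+$, so (S) yields the profiles on $\{a,b,b^+,x\}$.

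By Lemma 3.3(1), neither $b^-x|ab$ nor $bx|ab^+$ is displayed for $x\in\{c,d\}$. Repeated use of Lemma 3.3(2) gives $\pi(b^-)=\pi(b^+)$. After exchanging the names $c$ and $d$ if necessary, this set contains $d$ or equals $\{a\}$. Rule (I) now yields the profile on $\{a,b,c,d\}$. ∎

### 3.3 Generating the quartet profiles of a network

We now join the blobs. The bound in part (c) below is due to [7]. We include it because it comes from the same argument, with a different choice of representative leaves.

For this we use [7, Lemma 3.7]. Consider a sunlet with circular order $(x_1,\dots,x_n)$, where $n\ge4$ and $x_1$ is below the reticulation. The lemma states that the $2n-7$ profiles $x_ix_{i+1}|x_{i+2}x_{i+3}$ ($2\le i\le n-3$) and $(x_1\,x_i\,x_{i+1}\,x_{i+2})$ ($2\le i\le n-2$) form a generating set under R1–R4, and hence under (S) and (C).

**Theorem 3.6.** *Let $N$ be a level-$k$ network on $n\ge4$ leaves, with $k\ge1$. Then $N$ has a generating set*

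- *(a) of size $O(k^2n^2)$ under (S) and (C);*
- *(b) of size $O(k^3n)$ under (S), (C) and (I);*
- *(c) of size at most $2n-7$ under (S) and (C), if $k=1$.*

*Proof.* Contract each blob, suppress degree-2 vertices, and root the resulting tree at a leaf $\rho$. Its internal vertices are the blobs with at least three parts. List them as $B_1,\dots,B_\beta$, with parents before children. We have $\sum_B(n_B-2)=n-2$, so $\sum_Bn_B\le3n$.

Choose a preferred child of each internal vertex. For a vertex $v\ne\rho$, let $\lambda(v)$ be the leaf reached from $v$ by following preferred children. Put

$$Y_B=\{\lambda(v):v\text{ is a child of }B\},\qquad X_B=Y_B\cup\{\rho\},\qquad Z_t=X_{B_1}\cup\dots\cup X_{B_t}.$$

Each $X_B$ has one leaf from each part of $B$, and $Z_\beta$ is the whole leaf set. For each $B$ we start with a set that generates the profiles on $X_B$. This is $\mathcal R_2(B)$ in (a), $\mathcal R_5(B)$ in (b), and the sunlet set in (c), taken to be empty when $n_B=3$.

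Suppose that all profiles on $Z_{t-1}$ have been derived, where $t\ge2$. Put $B=B_t$, $Y=Y_B$ and $y=\lambda(B)$. Then $y$ is the only leaf of $Z_{t-1}$ below $B$, so a cut-edge separates $U=Z_{t-1}\setminus\{y\}$ from $Y$.

**Claim 3:** *Suppose that $W$ anchors $y$ in $U$, and that $V$ anchors $\rho$ in $Y$, with $y\in V$. Then $(|W|-1)(|V|-1)$ additional profiles suffice to derive all profiles on $Z_t=U\cup Y$.*

Fix $w_0\in W$, and add $w_0w|yv$ for all $w\in W\setminus\{w_0\}$ and $v\in V\setminus\{y\}$. All witnesses are available, since their leaves lie in $Z_{t-1}$ or in $X_B$. Rule (R2) and Lemma 3.2 give $uu'|yv$ for all distinct $u,u'\in U$. By (R2) we then have $uu'|vv'$ for all distinct $v,v'\in V$.

Next, Lemma 3.2 gives $\rho u|y'y''$ for all $u\in U\setminus\{\rho\}$ and distinct $y',y''\in Y$. By (R2) we obtain all profiles $uu'|y'y''$. Finally, (S) gives the profiles with three leaves in $U$ from those on $U\cup\{y\}$, and the profiles with three leaves in $Y$ from those on $Y\cup\{\rho\}$. This proves the claim.

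Let $B'$ be the parent of $B$. Any set $W$ with $|W|\ge2$ that anchors $y$ in $X_{B'}\setminus\{y\}$ also anchors $y$ in $U$. To see this, take $u\in U\setminus X_{B'}$, and let $x\in X_{B'}\setminus\{y\}$ lie in the same part of $B'$ as $u$. If $x\in W$, then $ux|yw$ is a witness for any other $w\in W$. If $x\notin W$, then a witness for $x$ becomes one for $u$ on renaming $x$, by (S).

For (a) and (b), remove $y$ from its chain in $X_{B'}$, and let $W$ consist of the first and last elements of all nonempty chains. Then $2\le|W|\le10k$, and $W$ anchors $y$ by Lemma 3.3(1). Take $V=Y$. In total, Claim 3 adds at most $30kn$ profiles, and both bounds follow.

For (c), let $W\subseteq X_{B'}$ represent the two parts next to the part of $y$ around $B'$. Let $V\subseteq Y$ represent the two parts next to the part of $\rho$ around $B$. These are anchoring sets, because paths joining interleaved pairs on a cycle must meet. We choose preferred children so that $y\in V$. Claim 3 then adds one profile for each $t\ge2$. If $\beta'$ of the blobs have at least four parts, the total is

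$$\beta-1+\sum_B\max\{2n_B-7,0\}=2n-5-\beta-\beta'.$$

Since $n\ge4$, we have $\beta+\beta'\ge2$, which proves (c). ∎

By Lemma 3.1, any network of any level on the same leaves that has the profiles in part (b) has exactly the same profiles as $N$.

## 4 Lower bounds on the size of generating sets

In this section we show that each part of Theorem 3.6 is optimal. We rule out inference rules by constructing networks that have their premises but not their conclusion, and then apply the following observation.

**Observation 4.1.** *Fix a collection of rules that are valid for a class containing $N$, and a nonempty set $\mathcal D\subseteq\mathcal Q(N)$. If none of the rules has all its premises in $\mathcal Q(N)\setminus\mathcal D$ and its conclusion in $\mathcal D$, then every generating set meets $\mathcal D$.*

### 4.1 Dyadic rules

Let $T$ be a binary tree containing leaves $x,y,z$. To *insert* a new leaf $a$ according to $(a\,x\,y\,z)$, replace the median of $x,y,z$ by a triangle, and join $a$ to a new vertex on the side between the corners leading to $x$ and $z$. Root the result next to a leaf of $T$, and choose as the reticulation a corner that does not lead to the root.

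The resulting level-1 network has the profile $(a\,x\,y\,z)$ and all profiles of $T$. Two leaves can be inserted at once in this way, using the same triangle if their medians coincide.

**Lemma 4.2.** *Let $q_1,q_2,q$ be circular profiles that agree with one circular order of the leaves, with $q\notin\{q_1,q_2\}$. Then some level-1 network has $q_1$ and $q_2$ but not $q$.*

*Proof.* Let $S$ be the leaf set of $q$. If $q_1$ and $q_2$ share a leaf outside $S$, take the sunlet with the given circular order and that leaf below the reticulation. Otherwise each $q_i$ has a leaf $a_i\notin S$ that does not occur in the other premise. Take any binary tree on the remaining leaves, and insert $a_1,a_2$ according to $q_1,q_2$. In both cases the profile on $S$ is trivial. ∎

The *caterpillar* on $1,\dots,m$ is the binary tree with quartets $ab|cd$ for all $a<b<c<d$. Below, a rule with one premise is treated as a rule with two equal premises.

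**Theorem 4.3.** *Under rules of order at most two that are valid for level-1 networks, every generating set of a sunlet on $n\ge4$ leaves has at least $2n-7$ elements.*

*Proof.* Let the circular order be $(h,1,\dots,m)$, where $m=n-1$ and $h$ is below the reticulation. Define

$$\mathcal M_c=\{(h\,b\,c\,d):b<c<d\}\qquad(2\le c\le m-1),$$

$$\mathcal D_c=\{\{a,c\}|\{c+1,d\}:a<c,\ d>c+1\}\qquad(2\le c\le m-2).$$

These are $2n-7$ disjoint nonempty sets. We show that Observation 4.1 applies to each of them. Let $q$ be in the set, and let $q_1,q_2$ be profiles of the sunlet outside it.

**Case 1:** *$q=(h\,b\,c\,d)\in\mathcal M_c$.* If both premises are circular, use Lemma 4.2. If both are trivial, add $h$ anywhere to the caterpillar. Otherwise one premise is $(h\,b'\,c'\,d')$ with $c'\ne c$, and we insert $h$ into the caterpillar accordingly. Two of $b,c,d$ then lie in the same part of the cycle, so the profile on $\{h,b,c,d\}$ is trivial.

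**Case 2:** *$q=\{a,c\}|\{c+1,d\}\in\mathcal D_c$.* Exchanging $c$ and $c+1$ in the caterpillar changes exactly the quartets in $\mathcal D_c$. If at most one premise is circular, take this modified caterpillar and insert $h$ as required.

Now let both premises be circular. If neither contains both $c$ and $c+1$, exchange these two leaves in the sunlet. Otherwise, say $q_1$ contains both. If $q_2$ contains one of them, keep the circular order and move the reticulation above that leaf. This preserves both premises and makes the profile on the leaves of $q$ circular.

Finally, suppose that $q_2$ contains neither $c$ nor $c+1$. By symmetry we may assume $q_1=(h,x,c,c+1)$ with $x<c$. Take the sunlet with $h$ below the reticulation and circular order

$$(h,\,c+1,\,c,\,1,\dots,c-1,\,c+2,\dots,m).$$

It has both premises, and it has $\{c,c+1\}|\{a,d\}$ in place of $q$. ∎

One further reticulation already makes the bound quadratic.

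**Theorem 4.4.** *For every $n\ge4$ there is an outer-labeled planar level-2 network on $n$ leaves, without full profiles, with the following property. Under rules of order at most two that are valid for outer-labeled planar level-2 networks, every generating set has at least $\binom{n-2}2$ elements.*

*Proof.* Let $m=n-2$. Take a cycle $u,v_1,\dots,v_m,r,w,r'$ and add the chord $ur$. Let $r$ be a reticulation with parents $u,v_m$, and let $r'$ be a reticulation with parents $u,w$. Join a leaf $i$ to each $v_i$, a leaf $g$ to $w$, and a leaf $h$ to $r'$. This network can be rooted next to leaf $1$, and it is outer-labeled planar and level-2.

Its displayed trees arise from the caterpillar on $1,\dots,m$ by placing $g,h$ as a cherry at one end, or by placing $h$ at the left end and $g$ at the right end. Hence every profile containing $g$ or $h$ is circular and agrees with the order $(h,1,\dots,m,g)$. All other profiles are those of the caterpillar.

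Fix $i<j$, let $q=(h\,i\,j\,g)$, and let $q_1,q_2$ be profiles of the network other than $q$. We find a level-1 network that has $q_1$ and $q_2$ but not $q$. If both are circular, use Lemma 4.2. So assume that $q_2$ is trivial.

If $q_1$ does not contain both $g$ and $h$, take the sunlet with order $(h,1,\dots,m)$ and $h$ below the reticulation, and replace $h$ by the cherry $\{g,h\}$.

Otherwise $q_1$ is a profile on $\{g,h,a,b\}$, and we may name its leaves so that $a\notin\{i,j\}$. Add $g$ to the caterpillar so that it forms a cherry with $a$, and insert $h$ according to $q_1$.

In both cases the premises hold, and a cut-edge separates $g,h$ from $i,j$. By Observation 4.1, every generating set contains $q$, for each of the $\binom m2$ pairs $i<j$. ∎

### 4.2 Rules of order three and four

From now on, we build networks with all edges directed away from a fixed leaf $\rho$, and finally place the root on the edge at $\rho$. To *attach* a new leaf at $s$ given edges, subdivide each of them and connect the new vertices to the leaf through $s-1$ new reticulations. Attaching *at a leaf* means attaching at its current pendant edge. A displayed tree is obtained by choosing one of the $s$ positions, independently for each attached leaf.

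Let $K$ be the caterpillar on $0,1,\dots,m+1$, with $\rho=1$. Attach $t$ leaves, called *hybrids*, each at both $0$ and $m+1$. Then delete the leaves $0$ and $m+1$ and suppress their neighbors. The result is a level-$t$ network $H_{m,t}$ in which each hybrid independently goes to the left or right end of the caterpillar. Its profiles are as follows.

- A profile with no hybrid is trivial.
- A profile with one hybrid $f$ has the form $(f\,a\,b\,c)$ with $a<b<c$. We call $b$ its *middle*.
- A profile with at least two hybrids is full.

**Lemma 4.5.** *Let $q$ be the profile of $H_{m,t}$ on $\{g,h,i,j\}$, where $g,h$ are hybrids and $1\le i<j\le m$. A valid rule with conclusion $q$ and premises in $\mathcal Q(H_{m,t})\setminus\{q\}$ has order at least four. If it is treewise valid, it has order at least five.*

The proof is in Appendix A.

**Theorem 4.6.** *For $n\ge4$ and $2\le k\le n$, there is a level-$k$ network on $n$ leaves for which every generating set has size $\Omega(k^2n^2)$, even if all valid rules of order at most three and all treewise valid rules of order four are allowed.*

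*Proof.* Take $H_{m,t}$ with $t=\min\{k,\lfloor n/2\rfloor\}$ and $m=n-t$. By Lemma 4.5 and Observation 4.1, every generating set contains all $\binom t2\binom m2$ profiles with exactly two hybrids. ∎

### 4.3 Rules of any order

We next construct networks in which a single profile can be changed without affecting any other.

**Lemma 4.7.** *Let $|Y|=t\ge4$. There are networks $G$ and $G_S$, one for each 4-set $S\subseteq Y$, all on $Y\cup\{\rho\}$, rooted next to $\rho$, and with at most $4t-8$ reticulations, such that:*

1. *all profiles of $G$ are full;*
2. *the profile on $S$ is the only profile of $G_S$ that is not full.*

*Proof.* Start from any network on a set $Z$ with $|Z|\ge3$, and attach each further leaf at all leaves of $Z$. Then every 4-set not contained in $Z$ has a full profile. Indeed, consider a quartet $xy|zw$ with $x\notin Z$. Assign distinct elements of $Z$ to $y,z,w$, with any leaf already in $Z$ assigned to itself. Place the others at their assigned leaves, and place $x$ at the leaf assigned to $y$. This displays $xy|zw$.

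For $G$, start from the three-leaf tree on $\rho$ and two elements of $Y$. This gives $2(t-2)$ reticulations.

For $G_S$, write $S=\{x_0,x_1,x_2,x_3\}$, with indices modulo 4. Below $\rho$, hang a rooted binary tree with cherries $\{u_0,u_1\}$ and $\{u_2,u_3\}$. For each $i$, add a reticulation with parents $u_i,u_{i+1}$ and a new child $w_i$. Then add a reticulation with parents $w_i,w_{i+1}$ and child $x_i$.

Without $\rho$, this graph can be drawn in a disc, in concentric layers, with $x_0,x_1,x_2,x_3$ on the boundary in this order. So $x_0x_2|x_1x_3$ is not displayed.

On the other hand, $x_i$ and $x_{i+1}$ form a cherry when both descend from $w_{i+1}$. Also, $x_ix_{i+2}|x_{i+1}\rho$ is displayed when $x_i$ and $x_{i+2}$ descend from $u_i$ through $w_i$ and $w_{i+3}$, respectively, while $x_{i+1}$ descends from $w_{i+1}$. Thus all four profiles containing $\rho$ are full.

Attaching the remaining leaves with $Z=S\cup\{\rho\}$ gives $G_S$, which has $8+4(t-4)$ reticulations. ∎

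**Theorem 4.8.** *For $n\ge4$ and $1\le k\le n$, there is a level-$k$ network $N$ on $n$ leaves such that every subset of $\mathcal Q(N)$ that determines $\mathcal Q(N)$ among level-$k$ networks on the same leaves has size $\Omega(k^3n)$. In particular, this bound holds for generating sets under any rules valid for level-$k$ networks.*

*Proof.* If $k<8$, take a tree. Every leaf must occur in some chosen profile, so at least $n/4$ profiles are needed.

Let $k\ge8$, $t=\lfloor k/4\rfloor+2$ and $s=\lfloor(n-2)/(t-1)\rfloor\ge1$. Start with $G$, and repeatedly replace a leaf other than $\rho$ by another copy of $G$, identifying the pendant edge of that leaf with the edge at $\rho$ in the copy. After $s$ copies there are $2+s(t-1)$ leaves. Replace leaves by cherries until there are $n$, and call the result $N$.

For a copy $C$ and a 4-set $S\subseteq Y$, let $\mathcal D(C,S)$ be the set of profiles with one leaf beyond each of the four edges of $C$ labeled by $S$. These sets are nonempty. They are pairwise disjoint, since four leaves can lie in four different directions from at most one copy.

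Replacing $C$ by $G_S$ gives a level-$k$ network, because $4t-8\le k$. If two leaves of a 4-set lie in the same direction from $C$, its profile does not depend on the network used at $C$. Otherwise its profile is the corresponding profile of that network. So the replacement changes exactly the profiles in $\mathcal D(C,S)$.

A determining set must therefore meet each $\mathcal D(C,S)$. Its size is at least $s\binom t4=\Omega(k^3n)$. ∎

## 5 Estimating a generating set under the CFN model

The trivial profiles of a sunlet are all shared by a tree. Hence every generating set of a sunlet contains a circular profile, whichever valid rules are used. We show that each circular profile is hard to recognize from its own four sequences when the cycle is long.

In the Cavender–Farris–Neyman (CFN) model, each site independently selects a switching according to the inheritance probabilities. A uniform binary state then evolves along it, changing on edge $e$ with probability $(1-\theta(e))/2$, where $\theta(e)\in(0,1)$. Here every edge, including each reticulation edge, has such a parameter.

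**Proposition 5.1.** *Let $N$ be a sunlet on $n\ge4$ leaves with $\theta(e)=\theta$ for all edges, and let $S$ be a 4-set with a circular profile. There is a level-1 network $N'$ on the same leaves, with the same inheritance probabilities and all edge parameters in $\{\theta^2,\theta,\theta^{1/2}\}$, such that:*

1. *the profile of $N'$ on $S$ is trivial;*
2. *the distributions of $\ell$ sites restricted to $S$ under $N$ and $N'$ have total variation distance at most $\ell\,\theta^{n/4}$.*

*Proof.* Write the profile as $(h\,a\,b\,c)$, with $h$ below the reticulation $r$. Let $v_a,v_b,v_c$ be the neighbors of $a,b,c$. Together with $r$, they divide the cycle into four arcs, one of which has at least $n/4$ edges. By symmetry, this long arc runs from $r$ to $v_a$ or from $v_a$ to $v_b$. Let $v$ be its last vertex.

Subdivide the first edge of the arc from $v_c$ to $r$ by a vertex $v'$, giving each half the parameter $\theta^{1/2}$. Reconnect the last edge of the long arc to $v'$ instead of $v$. Suppress $v$, giving the merged edge the parameter $\theta^2$. The resulting network $N'$ has the profile $ab|ch$ if $v=v_a$, and $ha|bc$ if $v=v_b$.

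We use the random-cluster description of the model (see [6]). Each edge of the selected switching is *open* independently with probability $\theta(e)$, and each open component receives an independent uniform state. Couple the two networks so that they make the same choice at $r$ and corresponding edges have the same status. Here an edge that corresponds to two edges is open exactly when both are.

Suppose that some edge of the long arc is not open. Then no open path between leaves of $S$ uses this arc in either network. The two networks therefore induce the same partition of $S$, and the states on $S$ can be chosen equal. The coupling fails with probability at most $\theta^{n/4}$ per site, and a union bound completes the proof. ∎

Consider a test that sees only these four sequences and reports the circular profile with probability at least $2/3$ under $N$ and at most $1/3$ under $N'$. By Proposition 5.1, it needs at least $\frac13\theta^{-n/4}$ sites. So, for methods that obtain their starting profiles from such tests, other rules or other representative profiles cannot remove the exponential dependence on cycle length that appears in [7, Theorem 5.5]. The proposition does not restrict methods that use the alignment in other ways.

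## 6 Discussion

For trees, dyadic rules attain the smallest possible generating sets, and for level-1 networks they do so up to a constant factor. We have shown that at any fixed level $k\ge2$ they can lose a factor of order $n$. This happens even for outer-labeled planar networks without full profiles. The interpolation rule (I) removes the loss, and the remaining factor $k^3$ is unavoidable.

One case is left open. A valid rule of order four could exploit the fact that the trees displayed by a network do not form an arbitrary set of trees. We do not know whether such rules give generating sets of linear size at every fixed level. It would also be interesting to find the optimal constant at level 1 when the order is unrestricted.

Finally, our generating sets depend on the network, as do those of [5, 7]. Turning Theorem 3.6 into a reconstruction method requires a way to find such a set from data. Proposition 5.1 suggests that, when cycles are long, its profiles should be estimated using more than four sequences at a time.

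## Appendix A. Proof of Lemma 4.5

The *spine* of $K$ is the path from leaf $0$ on the left to leaf $m+1$ on the right. For $1\le a\le m$, let $v_a$ be the neighbor of $a$ in $K$. Put $J=\{i+1,\dots,j-1\}$, and partition $\mathcal Q(H_{m,t})\setminus\{q\}$ into three sets:

- $\mathcal F$, the profiles on $\{g,h,a,b\}$ with $i\le a<b\le j$ and $(a,b)\ne(i,j)$;
- $\mathcal M$, the circular profiles that contain $g$ or $h$ and have their middle in $J$;
- $\mathcal O$, all remaining profiles.

Fix a valid rule as in the lemma. The networks below contain auxiliary leaves, which do not occur in the rule.

**Claim 4:** *The rule has a premise in $\mathcal F$ and a premise in $\mathcal M$.*

For $R\subseteq J$, construct a network $A_R$ from $K$ as follows.

1. Attach an auxiliary leaf $z$ at the leaves in $R\cup\{0,m+1\}$.
2. Attach $h$ at $z$, at $0$, and at the spine edge immediately to the left of $v_i$.
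3. Attach $g$ at $z$, at $m+1$, and at the spine edge immediately to the right of $v_j$.
4. Attach every other hybrid at $0$ and $m+1$.

This network does not display $gi|hj$. If $g$ and $h$ are both placed at $z$, the tree displays $gh|ij$. If $h$ is not placed at $z$, then the $h$–$j$ path and the $g$–$i$ path both contain $v_i$. If $g$ is not placed at $z$, both paths contain $v_j$. Hence $q$ is not a profile of $A_R$.

All trivial profiles of $H_{m,t}$ are profiles of $A_R$. Every hybrid can reach both ends of the spine, so a circular profile changes only if its hybrid can be placed at its middle. This happens only if it contains $g$ or $h$ and its middle is in $R$.

Every assignment of the hybrids to the two ends is possible, except those with $g$ on the left and $h$ on the right. So full profiles that do not contain both $g$ and $h$ remain full. Profiles with at least three hybrids also remain full. Each of their quartets is obtained by placing two of their hybrids at one end and the rest at the other, and the two ends may be exchanged.

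It remains to consider $\{g,h,a,b\}$ with $1\le a<b\le m$. The quartets $gh|ab$ and $ha|gb$ are always displayed. The quartet $ga|hb$ is displayed in each of the following cases.

- If $a<i$, place $g$ at $z$, $z$ at $0$, and $h$ immediately to the left of $v_i$.
- If $a\in R$, place $g$ at $z$, $z$ at $a$, and $h$ at $0$.
- The cases $b>j$ and $b\in R$ are symmetric to these.

Thus $A_\emptyset$ has all profiles in $\mathcal M\cup\mathcal O$, and $A_J$ has all profiles in $\mathcal F\cup\mathcal O$. Since neither has $q$, the claim follows.

**Claim 5:** *The rule has at least two premises in $\mathcal O$.*

Let $R$ be a set of leaves of $K$ that contains $0$ and $m+1$ and is disjoint from $J$. Construct $C_R$ from $K$ by attaching $g$ at the leaves in $R$, and then attaching $h$ at $i$ and $j$. In every displayed tree, $h$ forms a cherry with $i$ or $j$. So $gh|ij$ is not displayed, and $q$ is not a profile of $C_R$.

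The network $C_R$ has all profiles in $\mathcal M$. Indeed, for $b\in J$, each of $g,h$ can be placed on either side of $v_b$, but not at $b$.

It also has all profiles in $\mathcal F$. Placing $g$ at $0$ and $h$ at $j$ gives $ga|hb$, and the mirrored placement gives $ha|gb$. If $a>i$, placing $g$ at $0$ and $h$ at $i$ gives $gh|ab$. Otherwise $b<j$, and the mirrored placement does so.

We now show that any single profile $p\in\mathcal O$ can be obtained in addition.

- If $p$ is trivial, or is circular and contains $g$, take $R=\{0,m+1\}$. If $p$ is circular and contains $h$, use the same network with $g$ and $h$ exchanged.
- If $p$ contains a hybrid $f\notin\{g,h\}$, take any $C_R$ and attach any other missing leaves of $p$ arbitrarily. Then attach $f$ at exactly those leaves with which it is paired in $p$.
- Otherwise $p$ is the full profile on some $\{g,h,a,b\}$ with $\{a,b\}\ne\{i,j\}$. Let $R$ contain all leaves of $K$ outside $J$. Placing both $g$ and $h$ at a leaf of $\{i,j\}\setminus\{a,b\}$ gives $gh|ab$. By symmetry between $a$ and $b$, it remains to display $ga|hb$. If $a\in R$, place $g$ at $a$ and $h$ at a leaf of $\{i,j\}\setminus\{a\}$. If $a\in J$, place $h$ at whichever of $i,j$ is on the same side of $v_a$ as $b$, and place $g$ at the end of the spine on the other side.

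So a rule with at most one premise in $\mathcal O$ is not valid, which proves the claim.

Claims 4 and 5 show that the rule has order at least four. Suppose now that it is treewise valid and has order exactly four. Then it has exactly one premise in $\mathcal F$, on $\{g,h,a,b\}$ with $a<b$, and exactly one premise $p\in\mathcal M$. Reflecting the spine if necessary, we may assume $a\ne i$, so that $a\in J$. Exchanging $g$ and $h$ if necessary, we may assume that $p$ contains $h$.

Take the trees displayed by $A_\emptyset$, and add one more tree, obtained from $K$ by placing $g$ at $a$ and all other hybrids at $0$. Restrict all these trees to the leaves of $H_{m,t}$. The added tree displays $ga|hb$, so the premise in $\mathcal F$ now holds. The only profiles in $\mathcal M\cup\mathcal O$ that it changes are circular profiles that contain $g$ and have middle $a$. These lie in $\mathcal M\setminus\{p\}$, so they are not premises.

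This set of trees therefore has all four premises. However, the added tree displays $hi|gj$, so $gi|hj$ is still missing and the conclusion fails. This contradicts treewise validity. ∎
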